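# Just Above the Kesten–Stigum Bound, Concavity of the Branch-length Likelihood Can Require Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study branch-length estimation under the two-state symmetric model on a known binary tree with $n$ leaves. Clancy, Lyu and Roch proved that, for small mutation probabilities and balanced trees, polynomially many samples make the empirical log-likelihood strongly concave on a box of tree-independent width around the truth. They expect logarithmically many samples to suffice. We show that such an improvement cannot hold throughout the Kesten–Stigum regime.

Take the complete binary tree with all edge correlations equal to $\theta\in(1/\sqrt2,0.73]$, and draw $m\le n^{\kappa-\varepsilon}$ samples from the model, where $\varepsilon>0$ is fixed. For any fixed width, the empirical log-likelihood is with high probability non-concave on the box of that width around the truth. The exponent $\kappa=\kappa(\theta)$ exceeds $0.42$ and tends to $1$ as $\theta\downarrow1/\sqrt2$.

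We also prove a converse. For every $\eta>0$, all $\theta>1/\sqrt2$ close enough to $1/\sqrt2$, and $n^\eta\le m\le n$, the largest box of concavity on this tree has radius $\sqrt{m/n}$ up to a factor $n^{\pm\eta}$, with high probability.

## 1. Introduction

A common way to analyze a non-concave maximum likelihood problem is to find a region around the true parameter where the population log-likelihood is strongly concave, and then to transfer this property to the sample. The transfer must hold at all points of the region at once. Covering arguments achieve this with a number of samples at least proportional to the dimension [MBM18]. In a graphical model that cost looks wasteful, since every sample carries information about every edge.

Branch-length estimation under the Cavender–Farris–Neyman (CFN) model is a natural test case. Suppose that all mutation probabilities are of order $\delta$, for a small constant $\delta$. Clancy, Lyu and Roch [CLR25a, Thm. 3.2] showed that about $(C/\delta)^{\operatorname{diam}(T)+8}$ samples make the empirical log-likelihood strongly concave on an $L_\infty$ box whose width does not depend on the tree $T$.

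Two improvements suggest themselves. One is to make the sample size logarithmic in the number of leaves, as proposed in [CLR25b, §2.4]. The other is to allow all mutation probabilities up to the Kesten–Stigum bound [KS66, BRZ95]. In that whole range, $O(\log n)$ samples suffice even to recover the topology, under balance or discretization assumptions [Mos04, DMR11, RS17].

We show that the two improvements are incompatible. Near the Kesten–Stigum bound, the linear cost of a covering argument is essentially the true cost.

### 1.1 Contribution

All results concern the complete binary tree with a common edge correlation $\theta>1/\sqrt2$.

- (*Lower bound*, Thm. 3.1) For $\theta\le0.73$, concavity on a box of fixed width requires $n^{\kappa-o(1)}$ samples, where $\kappa\to1$ at the threshold. With fewer samples, the box also contains a point from which one step of coordinate maximization sets an edge parameter to $-1$.
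- (*Radius of concavity*, Thm. 3.2 and Cor. 3.3) An upper bound on slowly shrinking boxes matches the exponents of the lower bound as $\theta\downarrow1/\sqrt2$.
- (*One unfavorable sample*, Prop. 3.4) When the mutation probability is $\delta$, one adversarial sample destroys concavity unless $m\ge n^{1-O(\delta)}$. This limits arguments based on worst-case Hessian bounds, even in the regime of [CLR25a].

The lower bound is proved in three steps.

**Step 1.** Perturb each pendant edge by $\pm r$, choosing the signs so that all $m$ samples see a bias of order $r/\sqrt m$ at the leaves.

**Step 2.** Show that the likelihood recursion multiplies this bias by a constant larger than one at each level. The constant approaches $\sqrt2$ at the threshold.

**Step 3.** Show that a bias of constant size then overwhelms the true signal.

The top of the tree then sees nearly the same pattern in almost every sample. We choose a pattern whose log-likelihood has positive curvature.

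### 1.2 Related Works

The closest works are [CLR25a] and the population analysis in [CLR25b]. They build on [CLRS25], which shows that, for small $\delta$, ancestral reconstruction tolerates parameter errors that are independent of the data. Steel [Ste94] gave a data set with several maximizers of the likelihood. We know of no earlier polynomial lower bound for concavity near the truth with data drawn from the model inside the Kesten–Stigum regime.

Robustness of inference on trees has been studied under random noise [MNS16], a monotone adversary [MPW16], and adversarial changes at the leaves [HL24]. Hopkins and Li [HL24] track the expected effect of the adversary level by level and show that it contracts when the signal is strong. Step 2 is an expansion estimate for a similar quantity. Those works concern one sample, whereas here the data are untouched and one parameter vector must mislead polynomially many samples. Competition between ferromagnetic and spin-glass order in such recursions, with independent inputs, was analyzed in [CCCST90].

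Several of our tools are borrowed. They are complex Riesz products [SZ47], moment recursions for magnetizations [BCMR06], strong data processing [AG76], and layer-by-layer Rademacher bounds [BM02]. Rademacher bounds were applied to gradients and Hessians in [FSS18].

## 2. The Branch-length Estimation Problem

### 2.1 Problem Statement

Let $T_h=(V,E)$ have a center $\rho$ whose three neighbors $v_1,v_2,v_3$ are the roots of complete binary trees of height $h$. It has $n=3\cdot2^h$ leaves, which have height $0$. We identify each vertex $v\ne\rho$ with the edge joining it to its parent $\bar v$.

Given a parameter $\boldsymbol\vartheta\in[-1,1]^E$, the spin $\sigma_\rho$ is uniform on $\{\pm1\}$, and each edge $e$ independently flips the spin with probability $(1-\vartheta_e)/2$. Let $\ell(\boldsymbol\vartheta;\sigma)$ be the log-probability of the leaf spins of $\sigma$. We observe the leaves of independent samples $\sigma^{(1)},\dots,\sigma^{(m)}$ drawn under a true parameter $\boldsymbol\theta^*$, and set

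$$\ell_m(\boldsymbol\vartheta)=\frac1m\sum_{j=1}^m\ell(\boldsymbol\vartheta;\sigma^{(j)}),\qquad \widehat{\mathbf H}=\nabla^2\ell_m,\qquad \mathbf H=\mathbb E\,\widehat{\mathbf H}.$$

We ask for which $m$ and $r$ the function $\ell_m$ is concave on

$$B(r)=\{\boldsymbol\vartheta:\|\boldsymbol\vartheta-\boldsymbol\theta^*\|_\infty\le r\}.$$

## 3. Statement of Results

### 3.1 Assumptions

**A1** (Kesten–Stigum regime). The tree is $T_h$, and $\theta^*_e=\theta$ for every edge, where $1/\sqrt2<\theta<1$.

**A2** (Moderate mutation rate). In addition, $\theta\le0.73$.

Under A2 the mutation probability lies between $0.135$ and the Kesten–Stigum value $0.1464\ldots$ Define

$$\gamma=\log_2(2\theta^2),\qquad \kappa=1+3\log_2(\theta^{-2}-1).$$

Under A2 we have $0<\gamma<0.092$ and $\kappa>0.429$. As $\theta\downarrow1/\sqrt2$, we have $\gamma\to0$ and $\kappa\to1$.

### 3.2 Comments on Notation

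Limits are taken as $h\to\infty$ with $\theta$ fixed. Both $m$ and $r$ may depend on $h$. "With high probability" means with probability tending to one. The positive constants $c,C$ depend only on $\theta$ and may change from line to line. Expectations are under $\boldsymbol\theta^*$ unless marked otherwise.

### 3.3 Empirical Likelihood Landscape

**Theorem 3.1** (Lower bound). *Assume A1 and A2, and fix $\varepsilon>0$. Let $0<r\le1/4$ and*

$$1\le m\le n^{\kappa-\varepsilon}\min\{1,\,r^2n^\gamma\}.\tag{1}$$

*With high probability there is $\hat{\boldsymbol\vartheta}\in B(r)$, differing from $\boldsymbol\theta^*$ only on pendant edges, such that:*

*(i) $\lambda_{\max}(\widehat{\mathbf H}(\hat{\boldsymbol\vartheta}))\ge1$;*

*(ii) with the other coordinates held at $\hat{\boldsymbol\vartheta}$, the maximizer of $\ell_m$ over $\vartheta_{v_3}\in[-1,1]$ is $-1$.*

For fixed $r$ and large $n$, condition (1) reads $m\le n^{\kappa-\varepsilon}$. Part (ii) concerns the confinement step in [CLR25a], which keeps coordinate maximization inside the box when it starts close to the truth in $L_2$. In the present range, closeness in $L_\infty$ does not give confinement.

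**Theorem 3.2** (Upper bound). *Assume A1, fix $\varepsilon>0$, and let $0\le r\le n^{-3\gamma/2-\varepsilon}$. Then $\lambda_{\max}(\mathbf H)\le-c$ on $B(r)$ for large $h$. If moreover*

$$m\ge n^{2\gamma+\varepsilon}\,(1+r^2n^{1+\gamma}),\tag{2}$$

*then with high probability $\lambda_{\max}(\widehat{\mathbf H})\le-c$ on $B(r)$.*

Theorem 3.1 therefore describes a finite-sample effect. On the box of radius $n^{-3\gamma/2-\varepsilon}$, the population log-likelihood is strongly concave. Yet under A2 the empirical one is non-concave there for $m\le n^{\kappa-2\gamma-3\varepsilon}$, and $\kappa-2\gamma>0.24$.

The cost comes from uniformity. At $\theta=0.71$, the Hessian at the truth is negative definite after $n^{0.03}$ samples. Concavity on a box of fixed width still fails after $n^{0.92}$ samples.

Let $r_m^*$ be the supremum of the $r\in[0,1/4]$ for which $\ell_m$ is concave on $B(r)$.

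**Corollary 3.3** (Radius of concavity). *For every $\eta>0$ there is $\theta_\eta\in(1/\sqrt2,0.73]$ with the following property. If A1 holds with $\theta\le\theta_\eta$, and $n^\eta\le m\le n$, then with high probability*

$$n^{-\eta}\sqrt{m/n}\ \le\ r_m^*\ \le\ n^{\eta}\sqrt{m/n}.$$

*Proof.* Take $\varepsilon=\eta/4$, and choose $\theta_\eta$ so that $\gamma\le\eta/4$ and $\kappa\ge1-\eta$. Then $r=n^{-\eta}\sqrt{m/n}$ satisfies the hypotheses of Theorem 3.2 for large $n$. For $r=n^\eta\sqrt{m/n}$, either $r>1/4$ and there is nothing to prove, or $m=r^2n^{1-2\eta}$ satisfies (1). ∎

### 3.4 A Limit to Worst-case Hessian Bounds

**Proposition 3.4.** *Assume A1 and $h\ge1$. Consider any $m$ leaf configurations, one of which gives opposite spins to every pair of sibling leaves. Then*

$$\lambda_{\max}(\widehat{\mathbf H}(\boldsymbol\theta^*))\ge\frac1{(1-\theta)^2}\left(\frac{3\,(2\theta^2)^h}{4m}-1\right).$$

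For $\theta=1-2\delta$ we have $(2\theta^2)^h=(n/3)^{1-O(\delta)}$. The proof in [CLR25a] takes $m$ larger than the worst-case norm of a one-sample Hessian. By the case $m=1$ of the proposition, no proof with that feature can go below $n^{1-O(\delta)}$ samples.

## 4. Sketch of Proofs

### 4.1 Magnetizations and Messages

For an oriented edge $\vec e$, the *magnetization* $Z_{\vec e}$ is the conditional mean under $\boldsymbol\vartheta$ of the spin at its tail, given the leaves on the tail side. The *message* $X_{\vec e}=\vartheta_eZ_{\vec e}$ is the conditional mean of the spin at its head, given the same leaves.

If the tail is a leaf $v$, then $X_{\vec e}=\vartheta_e\sigma_v$. Otherwise two edges $\vec e_1,\vec e_2$ enter the tail, and

$$X_{\vec e}=\vartheta_e\,q(X_{\vec e_1},X_{\vec e_2}),\qquad q(x,z)=\frac{x+z}{1+xz}.\tag{3}$$

The function $q$ is increasing in each variable. For fixed $\boldsymbol\vartheta$, messages are odd functions of the leaf spins, so they have mean zero. We write $S_{\vec e}$ for the message at $\boldsymbol\vartheta=\boldsymbol\theta^*$, and $X_v,S_v$ for the messages from $v$ to its parent.

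Conditioning the head spin to equal $\pm1$ multiplies the probability of the leaves behind $\vec e$ by $1\pm X_{\vec e}$. Averaging over the spin at each vertex gives

$$\ell(\boldsymbol\vartheta;\sigma)=-n\log2+\sum_{u\text{ internal}}\log(1+\Gamma_u),\qquad \Gamma_u=\sum_{\{v,w\}\text{ children of }u}X_vX_w.\tag{4}$$

It also gives a change of measure. Let $Q$ be the law under which the subtrees entering a vertex are independent, each with its true marginal. For two subtrees with true messages $s,t$, and any function $G$ of their leaves,

$$\mathbb E\,G=\mathbb E_Q[(1+st)\,G].\tag{5}$$

For the three subtrees at $\rho$, the density is $1+\Gamma_\rho(\boldsymbol\theta^*)$.

Set

$$\tau=2\theta-1,\qquad x_*=\sqrt\tau,\qquad \bar y=2-\theta^{-2}.$$

Then $\theta q(x_*,x_*)=x_*$, and $x_*$ is the limiting message when all leaves are $+1$. Let $y_k=\mathbb ES_v^2$ for $v$ at height $k$.

**Lemma 4.1.** *Under A1, $\inf_ky_k>0$ and $\limsup_ky_k\le\bar y$.*

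**Lemma 4.2.** *Assume A1, with $h$ large and $r\le1/h$. For every deterministic $\boldsymbol\vartheta\in B(r)$ and every $\vec e$,*

$$\mathbb E(X_{\vec e}-S_{\vec e})^2\le Chr^2n^\gamma.$$

### 4.2 Sketch of the Proof of Thm. 3.1

By Lemma 4.2, errors that are independent of the data are barely amplified near the threshold. Errors with a common sign grow much faster. Put

$$\chi=2\theta(1-\bar y)^{3/2},\qquad\text{so that}\qquad\chi^2=2^{\kappa+\gamma}.$$

**Proposition 4.3** (Amplification). *Assume A1 and A2, and fix $\chi_1\in(1,\chi)$. Let $\omega_v$ be i.i.d. signs of mean $\beta>0$, independent of $\sigma$. Run (3) from the leaf messages $\theta\sigma_v+r\omega_v$, with parameter $\theta$ on all other edges. If*

$$hr^2n^\gamma\to0\qquad\text{and}\qquad r\beta\chi_1^h\to\infty,$$

*then $X_{v_1}\to x_*$ in probability.*

A Riesz product supplies one perturbation that gives every sample a bias $\beta$ of order $m^{-1/2}$. We use it to steer the three messages into $\rho$ to $(x_*,x_*,-x_*)$. At this point $\log(1+\Gamma_\rho)$ has a direction of positive curvature. The details are in Appendix B.

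### 4.3 Sketch of the Proof of Thm. 3.2

We first use (4) to bound the Fisher information from below. We then control the Hessian on the box through the messages. In suitable coordinates each step of (3) is $\vartheta_e$-Lipschitz, so the messages have Rademacher complexity $O(r(2\theta)^h/\sqrt m)$. At the threshold this is of order $r\sqrt{n/m}$, the same quantity that drives the lower bound. The details are in Appendix C.

## Conclusion

Just above the Kesten–Stigum bound, concavity on a fixed box costs nearly one sample per branch on the complete binary tree. Our results do not contradict the logarithmic bound expected for small $\delta$ and uncorrupted data. They imply that, if it holds, the sample complexity changes from logarithmic to polynomial strictly inside the reconstruction regime.

We have not located that change, and the value $0.73$ comes from our estimates. We also do not claim that the non-concavity creates additional local maxima, or that coordinate maximization fails to recover after leaving the box.

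---

# Supplementary Material

## A. Estimates for Messages

Let $d(e,f)$ be the distance between edges in the line graph. At most $\min\{2^{j+1},2n\}$ edges are at distance $j$ from a given edge. Since $1/2<\theta^2<\theta<1$, summing geometric series gives

$$\sum_f\theta^{2d(e,f)}\le Cn^\gamma,\qquad \sum_f\theta^{d(e,f)}\le C(2\theta)^h\le Cn^{(1+\gamma)/2}.\tag{6}$$

*Proof of Lemma 4.1.* Let $s,t$ be i.i.d. symmetric variables in $(-1,1)$ with second moment $y$. Put $y'=\theta^2\,\mathbb E[(1+st)q(s,t)^2]$. By symmetry,

$$1-\frac{y'}{\theta^2}=\mathbb E\frac{(1-s^2)(1-t^2)}{1+st}=\mathbb E\frac{(1-s^2)(1-t^2)}{1-s^2t^2}.$$

The last fraction is at most $1$, so it exceeds its numerator by an amount in $[0,s^2t^2]$. Hence

$$2\theta^2y(1-y)\le y'\le\theta^2y(2-y).\tag{7}$$

By (5), this applies to $(y,y')=(y_k,y_{k+1})$. The right side of (7) is increasing on $[0,1]$, and its iterates from $1$ decrease to $\bar y$. This proves the upper bound.

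For the lower bound, if $y_k\le\bar y/2$ then (7) gives $y_{k+1}\ge y_k$. Otherwise, since $y_k\le\theta^2$, it gives $y_{k+1}\ge\theta^2\bar y(1-\theta^2)$. ∎

*Proof of Lemma 4.2.* The relative entropy between random signs of means $s$ and $x$ is

$$D(s\|x)=\int_x^s\frac{s-u}{1-u^2}\,du.$$

This formula gives

$$D(s\|x)\ge\tfrac12(s-x)^2,\qquad D(\theta s\|\theta x)\le\theta^2D(s\|x),\qquad \partial_xD(s\|x)=\frac{x-s}{1-x^2}.$$

Put $K_{\vec e}=\mathbb E\,D(S_{\vec e}\|X_{\vec e})$. If the tail $v$ of $\vec e$ is a leaf, then $K_{\vec e}\le Cr^2$.

Otherwise let $s,t$ be the true messages on $\vec e_1,\vec e_2$, and let $x,z$ be the messages under $\boldsymbol\vartheta$. We have

$$1+\sigma_vq(s,t)=\frac{(1+\sigma_vs)(1+\sigma_vt)}{1+st}.$$

Since $s$, $t$ and $q(s,t)$ are conditional means of $\sigma_v$, it follows that

$$\mathbb E\,D(q(s,t)\|q(x,z))=\mathbb E\log\frac{1+\sigma_vq(s,t)}{1+\sigma_vq(x,z)}=K_{\vec e_1}+K_{\vec e_2}+\mathbb E\log\frac{1+xz}{1+st}.$$

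By Jensen's inequality and (5), the last term is at most $\log\mathbb E_Q(1+xz)=0$.

Let $x'=\theta q(x,z)$, so that $|X_{\vec e}-x'|\le r$. Messages are bounded away from $\pm1$, and therefore

$$D(S_{\vec e}\|X_{\vec e})\le D(S_{\vec e}\|x')+Cr(|S_{\vec e}-x'|+r)\le(1+1/h)\,D(S_{\vec e}\|x')+Chr^2.$$

Combining these estimates,

$$K_{\vec e}\le(1+1/h)\,\theta^2(K_{\vec e_1}+K_{\vec e_2})+Chr^2.$$

The recursion has depth at most $2h+2$. Iterating it and using (6) gives $K_{\vec e}\le Chr^2n^\gamma$. ∎

## B. Proof of the Lower Bound

Assume A1 and A2 throughout this appendix. By monotonicity in $\theta$, evaluation at $\theta=0.73$ gives

$$\tau\le0.46,\qquad \bar y-0.27\,\tau\le0,\qquad \frac{1-\theta}{\theta}(1-\bar y)\ge0.324.\tag{8}$$

We carry out the three steps in reverse order.

### B.1 A Bias of Constant Size Overwhelms the Signal

Call the law $\mu$ of a pair $(s,x)$ *admissible* if $s$ is symmetric, $\mathbb Es^2\le\bar y$, and $-x_*\le s\le x\le x_*$. Write

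$$a(\mu)=\mathbb Ex=\mathbb E(x-s)\ge0.$$

Let $\mathcal T\mu$ be the law of $(\theta q(s,t),\theta q(x,z))$ when $((s,x),(t,z))$ has law $(1+st)\,\mu\otimes\mu$. By (7) and the monotonicity of $q$, the map $\mathcal T$ preserves admissibility.

**Lemma B.1.** *Let $\mu$ be admissible and put $a=a(\mathcal T\mu)$. If $a\ge a(\mu)$, then*

$$a(\mathcal T^2\mu)\ge a+\frac{a(\tau-a^2)}{1000}.$$

*Proof.* For $(s,x)\sim\mathcal T\mu$, put

$$U=\tau-a^2,\qquad W=\mathbb E(\tau-x^2),\qquad N=\mathbb E[sx].$$

*First, we show that $W\ge0.324\,U$.* Take $|x|,|z|\le x_*$, and set

$$p=xz,\qquad g=\frac{\theta(\tau+p)}{\tau(1+p)}.$$

Since $(\tau+p)^2-\tau(x+z)^2=(\tau-x^2)(\tau-z^2)\ge0$, we have

$$\tau-\theta^2q(x,z)^2\ge\tau(1-g^2)=(1-\theta)(\tau-p)\,\frac{1+g}{1+p}.$$

The function $\theta(1+g)-(1+p)$ is concave in $p$. It equals $3\theta-2>0$ at $p=-\tau$ and vanishes at $p=\tau$. So the last fraction is at least $1/\theta$.

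Integrating against $(1+st)\,\mu\otimes\mu$ gives

$$W\ge\frac{1-\theta}\theta\Big(\tau-a(\mu)^2-(\mathbb E_\mu[sx])^2\Big).$$

By Cauchy–Schwarz, $(\mathbb E_\mu[sx])^2\le\bar y\,(\tau-a(\mu)^2)$. The claim follows from (8) and $0\le a(\mu)\le a$.

*Second, we show that $|N|\le1.85\,W$.* If $a\ge0.68\,x_*$, then

$$|N|=|\mathbb E[s(x_*-x)]|\le x_*(x_*-a)\le U/1.68.$$

Otherwise $U\ge0.5376\,\tau$. Since $\operatorname{Var}x=U-W$, we then get

$$N^2\le\bar y\,(U-W)\le0.27\,\tau\cdot0.676\,U\le0.34\,U^2.$$

In both cases $|N|\le0.596\,U\le1.85\,W$.

*Third, we compute the increment $\Delta=a(\mathcal T^2\mu)-a$.* Let $(s,x)$ and $(t,z)$ be independent with law $\mathcal T\mu$. We have $\mathbb E[(1+st)x]=a$ and

$$\theta q(x,z)-\frac{x+z}2=\frac{x(\tau-z^2)+z(\tau-x^2)}{2(1+xz)}.$$

Using the symmetry between the two pairs and $\mathbb E[s(\tau-z^2)]=0$, we obtain

$$\Delta=\mathbb E\left[(\tau-z^2)\left(\frac{(1+st)x}{1+xz}-s\right)\right]=\mathbb E\left[(\tau-z^2)\,\frac{(x-s)-sx(z-t)}{1+xz}\right].$$

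Exchange the two pairs in the term containing $z-t$. This gives

$$\Delta=\mathbb E[(x-s)\Psi(x)],\qquad \Psi(x)=\mathbb E_{t,z}\,\frac{\tau-z^2-tz(\tau-x^2)}{1+xz}.\tag{9}$$

The factor $x-s$ is nonnegative with mean $a$. It therefore suffices to show $\Psi(x)\ge U/1000$ for $|x|\le x_*$.

Put $b=|x|x_*\in[0,\tau]$ and

$$\lambda=\frac{\tau-x^2}{1-\tau x^2}=\frac{\tau-b^2/\tau}{1-b^2}\in[0,\tau].$$

Insert into (9) the identity

$$\frac z{1+xz}=\frac{z-\tau x}{1-\tau x^2}+\frac{x(\tau-z^2)}{(1+xz)(1-\tau x^2)}.$$

Since $\mathbb Et=0$ and $|xt|,|xz|\le b$, we get

$$\Psi(x)=\mathbb E\left[(\tau-z^2)\frac{1-\lambda xt}{1+xz}\right]-\lambda N\ \ge\ \frac W{1+b}\big[1-\lambda(1.85+2.85b)\big].$$

Because $\tau\le0.46$, the last bracket multiplied by $1-b^2$ is

$$1-b^2-(\tau-b^2/\tau)(1.85+2.85b)\ \ge\ 0.149-1.311b+3b^2\ \ge\ 0.005.$$

Thus $\Psi(x)\ge W/300\ge U/1000$. ∎

Suppose now that $\mu$ is admissible and $a(\mathcal T\mu)\ge a(\mu)>0$. By induction, the lemma applies to every iterate, and $a(\mathcal T^j\mu)$ is nondecreasing. The increments sum to at most $1$, so for $J\ge2$,

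$$\tau-a(\mathcal T^J\mu)^2\le\frac{1000}{(J-1)\,a(\mu)}.\tag{10}$$

### B.2 Growth of a Small Bias

*Proof of Proposition 4.3.* For large $h$ we have $r\le1/h$, and all messages lie in $[-3/4,3/4]$. At height $k$ they are bounded in absolute value by $x_k$, where $x_0=3/4$ and $x_{k+1}=\theta q(x_k,x_k)$. This sequence decreases to $x_*$.

Use one uniform variable per leaf to couple signs of every mean $\beta'\in[0,\beta]$ monotonically. Let $X$ denote the messages for mean $\beta'$, and $\widetilde X$ those for mean $0$. Then $X\ge\widetilde X$, and $X$ increases with $\beta'$. Formula (5) remains valid when each uniform variable is attached to its leaf.

For unbiased signs $\tilde\omega_v$, the vector $(\tilde\omega_v\sigma_v)_v$ is independent of $\sigma$. So $\widetilde X$ is the message for a random parameter in $B(r)$ that is independent of $\sigma$. Hence $\mathbb E\widetilde X_v=0$, and Lemma 4.2 gives

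$$\max_v\mathbb E(\widetilde X_v-S_v)^2\to0.\tag{11}$$

For $v$ at height $k$, let $a_k=\mathbb EX_v=\mathbb E(X_v-\widetilde X_v)$. Then $a_0=r\beta'$. The partial derivatives of $q$ are bounded below on $[-3/4,3/4]^2$. So there is $c_0\in(0,1)$ with

$$a_{k+1}\ge c_0a_k\qquad\text{for all }k<h.\tag{12}$$

For a sharper bound, let $(s,\tilde x,x)$ and $(t,\tilde z,z)$ be the messages of two siblings at height $k$. The mixed derivative of $q$ is bounded, so

$$q(x,z)-q(\tilde x,\tilde z)\ge[q(x,\tilde z)-q(\tilde x,\tilde z)]+[q(\tilde x,z)-q(\tilde x,\tilde z)]-C(x-\tilde x)(z-\tilde z).$$

By (5) and the symmetry between the siblings,

$$a_{k+1}\ge2\theta\,\mathbb E_Q\left[(x-\tilde x)\frac{(1+st)(1-\tilde z^2)}{(1+x\tilde z)(1+\tilde x\tilde z)}\right]-Ca_k^2.$$

Fix $(s,\tilde x,x)$ and integrate over the second sibling. By (11), replacing $\tilde z$ by $t$ changes the mean of the fraction by $o(1)$, uniformly. The fraction becomes

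$$G(t)=\frac{(1+st)(1-t^2)}{(1+xt)(1+\tilde xt)},$$

which satisfies

$$\frac{G(t)+G(-t)}2\ge\sqrt{G(t)G(-t)}\ge(1-t^2)^{3/2}.$$

Since $t$ is symmetric, Jensen's inequality yields

$$a_{k+1}\ge\big(2\theta(1-y_k)^{3/2}-o(1)-Ca_k\big)\,a_k,$$

uniformly in $k$ and $\beta'$. By Lemma 4.1 there are $k_0$ and $a^\circ>0$, depending only on $\theta$ and $\chi_1$, such that for large $h$,

$$k_0\le k<h\ \text{ and }\ a_k\le a^\circ\quad\Longrightarrow\quad a_{k+1}\ge\chi_1a_k.\tag{13}$$

Put $a_*=c_0a^\circ$. Induction using (12) and (13) gives

$$a_k\ge\min\{a_*,\ c_0^{k_0}\chi_1^{k-k_0}r\beta'\}\qquad(k_0\le k\le h).$$

Fix $J\ge2$. For large $h$, we thus have $a_{h-J}\ge a_*$ when $\beta'=\beta$, while $a_{h-J}=0$ when $\beta'=0$. By continuity we may choose $\beta'\le\beta$ with $a_{h-J}=a_*$. Then (13) gives $a_{h-J+1}\ge a_*$.

With this choice, let $\mu$ be any subsequential weak limit of the law of $(S_v,X_v)$ at height $h-J$. It is admissible, by Lemma 4.1, (11), $X\ge\widetilde X$, and $x_k\downarrow x_*$.

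Moving up one level applies the formula defining $\mathcal T$, which is weakly continuous. Hence $a(\mathcal T\mu)\ge a(\mu)=a_*$, and $a_h\to a(\mathcal T^J\mu)$ along the subsequence. Increasing $\beta'$ to $\beta$ only increases $a_h$. So (10) gives, for the original signs,

$$\liminf_{h\to\infty}a_h^2\ge\tau-\frac{1000}{(J-1)a_*}.$$

Let $J\to\infty$. Since $a_h\ge0$ and $X_{v_1}\le x_h\to x_*$, we conclude that $X_{v_1}\to x_*$ in probability. ∎

### B.3 One Perturbation for All Samples

*Proof of Theorem 3.1.* The theorem only asserts that a point exists. We may therefore construct it using the unobserved spins and extra randomness. Set

$$r'=\frac{\min\{r,n^{-\gamma/2}\}}h,\qquad\beta=\frac1{16\sqrt m}.$$

Then $hr'^2n^\gamma\to0$, and (1) gives $(r'\beta)^2\ge n^{\varepsilon-\kappa-\gamma}/(16h)^2$. Since $\chi^{2h}=(n/3)^{\kappa+\gamma}$, Proposition 4.3 applies to $(r',\beta)$ with $\chi_1$ close enough to $\chi$.

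For a leaf $v$, let $\xi_v^{(j)}=\sigma_v^{(j)}-\theta\sigma_{\bar v}^{(j)}$ and define

$$\psi_v=\frac12\operatorname{Im}\prod_{j=1}^m\left(1+\frac{\mathrm i\,\xi_v^{(j)}}{2\sqrt m}\right).$$

As $|\xi^{(j)}_v|\le2$, we have $|\psi_v|\le\frac12(1+1/m)^{m/2}<1$. Given all spins, draw independent signs $\phi_v$ with means $\psi_v$. Define

$$\hat\vartheta_v=\begin{cases}\theta+r'\phi_v&\text{if $v$ is a leaf below $v_1$ or $v_2$,}\\ \theta-r'\phi_v&\text{if $v$ is a leaf below $v_3$,}\\ \theta&\text{otherwise.}\end{cases}$$

Fix $j$. Condition on all of $\sigma^{(j)}$ and on the internal spins of the other samples. The variables $\xi_v^{(k)}$ with $k\ne j$ are then independent and centered. Hence the $\phi_v$ are conditionally independent, with means $\xi_v^{(j)}/(4\sqrt m)$.

The signs $\phi_v\sigma_v^{(j)}$ are therefore conditionally independent, with means

$$\frac{1-\theta\sigma_v^{(j)}\sigma_{\bar v}^{(j)}}{4\sqrt m}\ge\beta.$$

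So they can be coupled to dominate i.i.d. signs $\omega_v$ of mean $\beta$ that are independent of $\sigma^{(j)}$.

Below $v_1$ and $v_2$, the leaf messages of sample $j$ at $\hat{\boldsymbol\vartheta}$ are at least $\theta\sigma_v^{(j)}+r'\omega_v$. Below $v_3$, their negatives are at least $\theta(-\sigma_v^{(j)})+r'\omega_v$, and $-\sigma^{(j)}$ has the same law as $\sigma^{(j)}$. The recursion is increasing and odd, and $|X_{v_i}|\le x_h$. Proposition 4.3 now gives

$$(X_{v_1},X_{v_2},X_{v_3})(\hat{\boldsymbol\vartheta};\sigma^{(j)})\longrightarrow(x_*,x_*,-x_*)\tag{14}$$

in probability, uniformly in $j$. Consequently, the sample average of any continuous function of these three messages on $[-3/4,3/4]^3$ converges in $L^1$ to its value at $(x_*,x_*,-x_*)$.

In (4), only the term $\log(1+\Gamma_\rho)$ depends on the three edges at $\rho$. Moreover

$$1+\Gamma_\rho=\tfrac12\prod_i(1+X_{v_i})+\tfrac12\prod_i(1-X_{v_i})$$

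is bounded away from zero on that cube.

*(i)* Move $\vartheta_{v_1}$ and $\vartheta_{v_2}$ together to $\theta+\zeta$. At the limit point of (14),

$$1+\Gamma_\rho=1-\tau+\tau\zeta^2/\theta^2.$$

The second derivative of $\ell_m$ at $\hat{\boldsymbol\vartheta}$ in the corresponding unit direction therefore converges in probability to $\tau/(\theta^2(1-\tau))$. This exceeds $1$, because $\tau>0.41$ and $\theta^2<0.54$.

*(ii)* As a function of $\vartheta_{v_3}$, a one-sample log-likelihood equals a constant plus $\log(1+\vartheta_{v_3}Y)$, where $Y=Z_{v_3}\,q(X_{v_1},X_{v_2})$. We have $|Y|\le24/25$, and $Y\to-\tau/\theta^2$ by (14). So $\ell_m$ is concave in this coordinate, and its derivative at $-1$ converges in probability to a negative number. With high probability its unique maximizer on $[-1,1]$ is $-1$. ∎

## C. Proof of the Upper Bound

Only A1 is assumed in this appendix.

### C.1 Fisher Information

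**Lemma C.1.** *For every $h\ge1$, $\lambda_{\max}(\mathbf H(\boldsymbol\theta^*))\le-c$.*

*Proof.* Fix $\boldsymbol\alpha\in\mathbb R^E$, and let a dot denote the derivative at $\boldsymbol\theta^*$ in the direction $\boldsymbol\alpha$. We have $\mathbb E_Q\Gamma_u=0$ for every parameter, so $\mathbb E_Q\ddot\Gamma_u=0$. By (4) and (5),

$$-\boldsymbol\alpha^{\mathsf T}\mathbf H(\boldsymbol\theta^*)\boldsymbol\alpha=\sum_u\mathbb E_Q\frac{\dot\Gamma_u^2}{1+\Gamma_u}\ge\frac14\sum_{\{v,w\}\text{ siblings}}\mathbb E_Q(\dot X_vS_w+S_v\dot X_w)^2.$$

Here the cross terms at $\rho$ vanish, because each is odd in the leaves of one subtree.

Write $\dot X_v=A_vS_v+R_v$, where $A_v\in\mathbb R$ and $R_v\perp S_v$ in $L^2$. For siblings at height $k$, the last expectation equals

$$y_k^2(A_v+A_w)^2+y_k(\|R_v\|^2+\|R_w\|^2).$$

By Lemma 4.1, it suffices to prove $\|\boldsymbol\alpha\|^2\le C\mathcal E$, where

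$$\mathcal E=\sum_{\{v,w\}\text{ siblings}}(A_v+A_w)^2+\sum_{v\ne\rho}\|R_v\|^2.$$

Let $u\ne\rho$ have children $v,w$ with true messages $s,t$. Differentiating (3) gives

$$\theta A_u\,q(s,t)+R_u=\alpha_uq(s,t)+\theta\,\frac{(1-t^2)(A_vs+R_v)+(1-s^2)(A_wt+R_w)}{(1+st)^2}.$$

Split $A_v$ and $A_w$ into their half-sum and half-difference, and use $(1-t^2)s-(1-s^2)t=(s-t)(1+st)$. In $L^2$ of the true law, this yields

$$\left\|(\theta A_u-\alpha_u)\frac{s+t}{1+st}-\frac\theta2(A_v-A_w)\frac{s-t}{1+st}\right\|\le C\big(|A_v+A_w|+\|R_u\|+\|R_v\|+\|R_w\|\big).$$

The two fractions in $s,t$ are orthogonal, since exchanging the siblings preserves one and negates the other. Each has squared norm at least $\frac12\mathbb E_Q(s\pm t)^2\ge\inf_ky_k$. Squaring and summing over $u$ gives

$$\sum_u\big[(\theta A_u-\alpha_u)^2+(A_v-A_w)^2\big]\le C\mathcal E.$$

Sums and differences of sibling coefficients are now both controlled below each $u\ne\rho$. At $\rho$, the three pairwise sums determine $A_{v_1},A_{v_2},A_{v_3}$. Hence $\sum_vA_v^2\le C\mathcal E$. Finally $\alpha_v=\theta A_v$ at every leaf, so $\|\boldsymbol\alpha\|^2\le C\mathcal E$. ∎

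### C.2 Deterministic Bounds on the Hessian

From now on $h$ is large and $r\le1/h$. Then $(\theta+Cr)^j\le C'\theta^j$ for all $j\le2h+2$.

Let $u_{\vec e}=\operatorname{artanh}X_{\vec e}$. These quantities are uniformly bounded on $B(r)$, and (3) becomes

$$u_{\vec e}=F_{\vartheta_e}(u_{\vec e_1}+u_{\vec e_2}),\qquad F_b(w)=\operatorname{artanh}(b\tanh w),\qquad 0<F_b'\le b.$$

Let $Z,Z'$ be the magnetizations at the two ends of $e$. As a function of $\vartheta_e$, the likelihood is proportional to $1+\vartheta_eZZ'$. Thus, as in [CLRS25],

$$\partial_e\ell=\frac{ZZ'}{1+\vartheta_eZZ'},\qquad\partial_e^2\ell=-(\partial_e\ell)^2.$$

For $f\ne e$, let $f=f_0,\dots,f_d=e$ be the path of edges from $f$ to $e$, oriented in that direction. Let $Z$ be the magnetization at the tail of $e$. Let $w_i$ be the sum of the two values of $u$ entering the tail of $f_i$. The chain rule gives

$$\partial_f\partial_e\ell=\frac{Z'(1-Z^2)}{(1+\vartheta_eZZ')^2}\cdot\prod_{i=1}^{d-1}F'_{\vartheta_{f_i}}(w_i)\cdot\frac{Z_{\vec f}}{1-\vartheta_f^2Z_{\vec f}^2}.$$

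The two end factors are bounded by $C$, and the others by $\theta+r$. Each factor is a $C$-Lipschitz function of one parameter and at most two of the $u_{\vec g}$. The diagonal entries are bounded and Lipschitz in the same sense. It follows that

$$|\partial_e\partial_f\ell|\le C\theta^{d(e,f)}.\tag{15}$$

Changing one factor at a time also gives

$$|\partial_e\partial_f\ell(\boldsymbol\vartheta;\sigma)-\partial_e\partial_f\ell(\boldsymbol\theta^*;\sigma)|\le C\theta^{d(e,f)}\sum_{\vec g}\big(r+|u_{\vec g}(\boldsymbol\vartheta;\sigma)-u_{\vec g}(\boldsymbol\theta^*;\sigma)|\big).\tag{16}$$

The sum runs over a set of at most $Ch$ oriented edges that depends only on $e$ and $f$.

Next we bound the spectral norm of the matrix $(\theta^{d(e,f)})$. Give each edge the height of its lower endpoint, and give $\rho$ height $h+1$. Fix $e$ at height $i$. At most $2^{k-j+1}$ edges $f$ have height $j$ and lowest common ancestor with $e$ at height $k$. For these edges, $d(e,f)\ge2k-i-j-1$. Hence

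$$\sum_f\theta^{d(e,f)}2^{\operatorname{height}(f)/2}\le C\,2^{i/2}\sum_{0\le j\le k\le h+1}(\sqrt2\,\theta)^{2k-i-j}\le C\,2^{i/2}n^\gamma.$$

By the Schur test,

$$\big\|(\theta^{d(e,f)})_{e,f}\big\|_2\le Cn^\gamma.\tag{17}$$

### C.3 Uniform Control of the Messages

For a class $\mathcal G$ of functions of the leaves, define

$$\mathcal R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_j\epsilon_jg(\sigma^{(j)}),$$

where the $\epsilon_j$ are independent uniform signs. We use two standard facts [SB14, Lemmas 26.2 and 26.9]:

- The expected supremum over $\mathcal G$ of the sample mean minus the true mean is at most $2\mathcal R(\mathcal G)$.
- If $\varphi:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $\mathcal R(\varphi\circ\mathcal G)\le L\,\mathcal R(\mathcal G)$.

Let $\mathcal R_{\vec e}$ be the complexity of the class $\{u_{\vec e}(\boldsymbol\vartheta;\cdot):\boldsymbol\vartheta\in B(r)\}$.

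**Lemma C.2.** *For every $\vec e$, we have $\mathcal R_{\vec e}\le Crn^{(1+\gamma)/2}/\sqrt m$.*

*Proof.* If the tail is a leaf $v$, then $u_{\vec e}=\sigma_v\operatorname{artanh}\vartheta_e$, and $\mathcal R_{\vec e}\le Cr/\sqrt m$.

Otherwise, the class of sums $w=u_{\vec e_1}+u_{\vec e_2}$ has complexity at most $\mathcal S=\mathcal R_{\vec e_1}+\mathcal R_{\vec e_2}$. Writing $F_{\vartheta_e}=F_{\theta-r}+\int_{\theta-r}^{\vartheta_e}\partial_bF_b\,db$, we get

$$\mathcal R_{\vec e}\le\theta\mathcal S+\int_{\theta-r}^{\theta+r}\mathbb E\Big(\sup_w\frac1m\sum_j\epsilon_j\,\partial_bF_b(w(\sigma^{(j)}))\Big)_+db.$$

The function $\partial_bF_b$ is bounded and $C$-Lipschitz. Let $M$ be the supremum in the integrand, and let $M_0$ be the value of the same average at $\boldsymbol\theta^*$. Then

$$M_+\le(M-M_0)+|M_0|,\qquad \mathbb EM_0=0,\qquad \mathbb E|M_0|\le C/\sqrt m.$$

So the integrand is at most $C\mathcal S+C/\sqrt m$, and

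$$\mathcal R_{\vec e}\le(\theta+Cr)(\mathcal R_{\vec e_1}+\mathcal R_{\vec e_2})+Cr/\sqrt m.$$

Iterate this inequality and apply (6). ∎

*Proof of Theorem 3.2.* Let

$$D_{\vec e}=\sup_{\boldsymbol\vartheta\in B(r)}\frac1m\sum_j|u_{\vec e}(\boldsymbol\vartheta;\sigma^{(j)})-u_{\vec e}(\boldsymbol\theta^*;\sigma^{(j)})|.$$

For fixed $\boldsymbol\vartheta$, each summand has mean at most $C\sqrt h\,rn^{\gamma/2}$, by Lemma 4.2. Subtracting a fixed function does not change $\mathcal R$, and taking absolute values does not increase it. Hence

$$\mathbb ED_{\vec e}\le C\sqrt h\,rn^{\gamma/2}+2\mathcal R_{\vec e}.$$

Changing one sample changes $D_{\vec e}$ by at most $C/m$. By the bounded differences inequality and a union bound, with high probability $D_{\vec e}\le\mathbb ED_{\vec e}+C\sqrt{h/m}$ for all $\vec e$.

Likewise, by (15) and Hoeffding's inequality, with high probability

$$|\widehat{\mathbf H}_{ef}(\boldsymbol\theta^*)-\mathbf H_{ef}(\boldsymbol\theta^*)|\le C\theta^{d(e,f)}\sqrt{h/m}\qquad\text{for all }e,f.$$

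Average (16) over the samples, and apply (17) and Lemma C.2. With high probability,

$$\sup_{\boldsymbol\vartheta\in B(r)}\|\widehat{\mathbf H}(\boldsymbol\vartheta)-\mathbf H(\boldsymbol\theta^*)\|_2\le Ch^{3/2}n^\gamma\left(rn^{\gamma/2}+\frac{1+rn^{(1+\gamma)/2}}{\sqrt m}\right).$$

The right side tends to zero when $r\le n^{-3\gamma/2-\varepsilon}$ and (2) holds. Taking expectations in (16) gives the same bound for $\mathbf H(\boldsymbol\vartheta)-\mathbf H(\boldsymbol\theta^*)$, without the term containing $m$. Both claims now follow from Lemma C.1 and Weyl's inequality. ∎

## D. Proof of Proposition 3.4

Let $\sigma^\circ$ be the configuration in which sibling leaves disagree. Let $\alpha_v=\sigma_v^\circ$ on pendant edges and $\alpha_v=0$ elsewhere, so that $\|\boldsymbol\alpha\|^2=n$.

Under $\boldsymbol\theta^*+\zeta\boldsymbol\alpha$, a leaf configuration $\sigma$ has probability $2^{-n}\,\mathbb E\,e^{\Phi(\zeta)}$. Here the expectation is over the internal spins, and

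$$\Phi(\zeta)=\sum_{v\text{ leaf}}\log\big(1+(\theta+\zeta\alpha_v)\sigma_v\sigma_{\bar v}\big).$$

The second derivative of the log-probability at $\zeta=0$ is the posterior mean of $\Phi''(0)$ plus the posterior variance of $\Phi'(0)$. For every configuration, the first term is at least $-n/(1-\theta)^2$ and the second is nonnegative.

For $\sigma^\circ$, each pair of sibling leaves contributes the constant factor $1-\theta^2$ to $e^{\Phi(0)}$. So the posterior equals the prior. Also

$$\Phi'(0)=\frac2{1-\theta^2}\sum_{u\text{ at height }1}\sigma_u.$$

These $n/2$ spins are centered, and their pairwise correlations are at least $\theta^{2h}$. Therefore

$$\operatorname{Var}\Phi'(0)\ge\frac{n^2\theta^{2h}}{(1-\theta^2)^2}\ge\frac{3n\,(2\theta^2)^h}{4(1-\theta)^2}.$$

Averaging over the $m$ configurations and dividing by $\|\boldsymbol\alpha\|^2=n$ proves the proposition. ∎
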